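\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A Short Proof of Optimality\\ for Adversarial Task Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester distributes $m$ tasks of equal value among $n$ workers, using at most $m$ worker--task pairs. Each worker is correct with a known probability of at least $1/2$, and an attacker disables one worker. Hajaj and Vorobeychik showed that, once the workers are sorted by proficiency, an optimal randomized allocation can be found in $O(n)$ arithmetic operations and an optimal deterministic one in $O(n^2m)$.

We give a short, self-contained proof of this theorem. One inequality about a single task reduces both problems to maximizing the same function of the workers' loads. The randomized optimum then follows by checking an affine inequality at the vertices of a cube. The proof needs no equilibrium theorem, no exchange or perturbation argument, and no mixed strategy for the attacker. We also show that in this setting randomization gains less than the value of one task.
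\end{abstract}

\section{Introduction}

A requester who fears that one of its workers will be disabled faces a trade-off. Concentrating the tasks on the best workers creates an attractive target, while spreading them out lowers the quality of the work. Hajaj and Vorobeychik~\cite{HV17} model this as a zero-sum Stackelberg game. Their main result, restated as Theorem~\ref{thm:main} below, solves the game for tasks of equal value and workers of proficiency at least $1/2$. It covers both an attacker who sees only the requester's randomized policy and one who sees the assignment itself.

Their proof brings an optimal solution into a normal form, one property at a time. For randomized policies it removes tasks shared by several workers, using an exchange argument and the equivalence of Nash and Stackelberg equilibria. It then passes to lotteries over single workers, moves the support to the best workers, and equalizes their contributions \cite[Propositions 1--4]{HV17}. Deterministic assignments receive two further exchange arguments \cite[Propositions 5--6]{HV17}. Much of the work goes into following the attacker's change of target after each move.

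We bound all policies directly. A task succeeds with probability at most the sum of the proficiencies of its surviving workers. This holds whoever is attacked, so it can be summed over tasks and averaged over any policy. Both games thereby become the problem of maximizing
\[
F(x)=\sum_i p_ix_i-\max_i p_ix_i ,
\]
where $p_i$ is the proficiency of worker $i$ and $x_i$ is its load. The loads are real in one game and integral in the other. For real loads, dividing by the largest term turns the desired bound into an affine inequality on $[0,1]^n$, which holds at the vertices by the definition of the claimed value. For integral loads, the largest term has at most $nm$ positive values, and we try each.

The proof of the theorem is complete at the end of Section~\ref{sec:det}. The remaining sections apply the same ideas to several attacked workers and to tasks of unequal value.

\paragraph{Related Work}
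Once the defender is restricted to lotteries over single workers, the randomized problem is an old matrix game. It is a case of the attack--defense game of Dresher~\cite{Dresher}, analyzed in full by Vorob'ev~\cite{Vorobev}. Lidbetter and Lin \cite[Theorem 3]{LL} solve it, for any number of attacks, as a search game with booby-trapped boxes. They locate the value between two consecutive rewards and construct an optimal mixed strategy for the opponent. Constantinescu and Wattenhofer~\cite{CW} treat the selection of a whole team. The shortest solution of the matrix game that we know is due to Rostami \cite[Lemma 1]{Rostami}, who verifies the opponent's strategy by a partial-sum argument.

The matrix game has no shared tasks and no integrality constraint. Thus the shortest proof of Theorem~\ref{thm:main} that we can assemble from earlier work consists of Propositions 1, 2 and 5 of~\cite{HV17}, Rostami's lemma, and the exhaustive search of~\cite{HV17}. Our main saving is to replace those three propositions by the single inequality of Proposition~\ref{prop:load}. A second, smaller saving is to replace the construction and verification of the opponent's strategy by the vertex check of Proposition~\ref{prop:cube}, which is its primal counterpart.

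Rescaling and passing to extreme points is a standard device of linear-fractional programming~\cite{CC}, and Rostami uses it for a game on trees \cite[Proposition 1 and Remark 1]{Rostami}. The search in Section~\ref{sec:det} is essentially that of~\cite{HV17}, and we claim no new algorithm there. A later paper by Hajaj and Vorobeychik~\cite{HV18} treats deterministic assignment with capacities and several attacks through an analysis of sixteen cases. We solve that problem by a different algorithm in Section~\ref{sec:several}, using a familiar formula for the sum of the largest entries of a vector~\cite{BS,OT}.

\section{Model}

We use the model of~\cite{HV17}. There are $n$ workers, indexed so that their proficiencies satisfy $1\ge p_1\ge\dots\ge p_n\ge 1/2$, and $m$ tasks. Task $t$ is worth $u_t>0$ to the requester (the \emph{defender}) if it is completed correctly, and nothing otherwise. An \emph{assignment} is a set of at most $m$ worker--task pairs, so a task may have several workers or none. A \emph{policy} is a probability distribution over assignments, and we regard an assignment as a deterministic policy. A policy is \emph{simple} if it never gives a task to more than one worker.

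The attacker disables one worker, and the others \emph{survive}. A task given only to worker $i$ succeeds with probability $p_i$ if $i$ survives. Beyond this we use just two facts:
\begin{itemize}
\item a task with no surviving worker fails;
\item a task whose only surviving worker is $i$ succeeds with probability at most~$p_i$.
\end{itemize}
Both hold whether the attack spoils every task of its target \cite[Section 2]{HV17} or only removes the target's answers \cite[Section 4]{HV17}. The rule for combining the answers of two or more survivors is arbitrary.

Write $u_{def}(q,a)$ for the defender's expected utility under policy $q$ when worker $a$ is attacked. The \emph{guarantee} of $q$ is
\[
g(q)=\min_a u_{def}(q,a).
\]
Since the game is zero-sum, a strong Stackelberg equilibrium consists of a policy maximizing $g$ and a minimizing reply. The \emph{randomized} problem is to maximize $g$ over all policies. The \emph{deterministic} problem, in which the attacker sees the assignment, is to maximize $g$ over all assignments. Running times count arithmetic operations, including comparisons and rounding.

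\section{Homogeneous tasks}

In this section all $u_t=1$. Put
\[
H_k=\sum_{i=1}^k\frac1{p_i},\qquad V=\max_{1\le k\le n}\frac{k-1}{H_k}\ \ge 0,
\]
and let $k^*$ attain the maximum.

\begin{theorem}[Hajaj and Vorobeychik]\label{thm:main}
In the model above, with all $u_t=1$, the following hold.
\begin{enumerate}
\item[(a)] The largest guarantee of any policy is $mV$. It is attained by drawing one worker $i\le k^*$ with probability $1/(p_iH_{k^*})$ and giving that worker every task. This policy can be computed in time $O(n)$.\footnote{These are the probabilities given in the text of~\cite{HV17}. The last loop of Algorithm 1 there should normalize by $H_{k^*}$ rather than $H_n$.}
\item[(b)] A simple assignment that is optimal among all assignments can be computed in time $O(n^2m)$.
\end{enumerate}
\end{theorem}

Both parts start from the same bound, whose proof is valid for arbitrary utilities. The \emph{load} $x_i$ of worker $i$ under a policy is the expected total utility of the tasks given to $i$, and its \emph{contribution} is $p_ix_i$. Recall that $F(x)$ is the sum of the contributions minus the largest one.

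\begin{prop}\label{prop:load}
A policy $q$ with loads $x$ satisfies $g(q)\le F(x)$, with equality if $q$ is simple.
\end{prop}
\begin{proof}
Fix an assignment, a target $a$ and a task $t$, and let $S$ be the set of surviving workers of $t$. Then
\begin{equation}\label{eq:task}
\Pr[t\text{ succeeds}]\le\sum_{i\in S}p_i .
\end{equation}
For $|S|\le1$ this is part of the model, and for $|S|\ge2$ the right side is at least $1$. Equality holds if $t$ was given to at most one worker. Multiplying by $u_t$, summing over $t$ and averaging over $q$ gives $u_{def}(q,a)\le\sum_{i\ne a}p_ix_i$, with equality for simple $q$. Now minimize over $a$.
\end{proof}

For homogeneous tasks the budget gives $\sum_i x_i\le m$, so it remains to maximize $F$ under this constraint.

\subsection{Randomized strategy}

We first show that a unit of load earns at most $V$.

\begin{prop}\label{prop:cube}
Every real vector $x\ge0$ satisfies $F(x)\le V\sum_i x_i$.
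\end{prop}
\begin{proof}
The affine inequality
\begin{equation}\label{eq:cube}
\sum_i z_i-1\le V\sum_i\frac{z_i}{p_i}
\end{equation}
holds at every vertex of $[0,1]^n$: it is trivial at $0$, and at a vertex with $k\ge1$ ones the right side is at least $VH_k\ge k-1$. Hence it holds on the whole cube. For $x\ne0$, let $h=\max_i p_ix_i$, substitute $z_i=p_ix_i/h$, and multiply by $h$. For $x=0$ there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Propositions~\ref{prop:load} and~\ref{prop:cube}, no policy guarantees more than $mV$. The stated policy is simple, and it has $k^*$ nonzero contributions, each equal to $m/H_{k^*}$. It therefore guarantees $(k^*-1)m/H_{k^*}=mV$. One pass through the workers computes all the $H_k$ and finds $k^*$.
\end{proof}

\subsection{Deterministic strategy}\label{sec:det}

The loads of an assignment are integers, so its largest contribution is zero or belongs to
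\[
L=\{jp_i:\ 1\le i\le n,\ 1\le j\le m\}.
\]
For each ceiling $h\in L$, Algorithm~\ref{alg:det} gives worker $i$ room for $\lfloor h/p_i\rfloor$ tasks and fills these places starting from the best worker.

\begin{algorithm}[hbt]
\caption{Filling under a ceiling}\label{alg:det}
\textbf{input:} The proficiencies $p_1\ge\dots\ge p_n$ and the number of tasks $m$\\
\textbf{return:} The number of tasks for each worker, with no task shared
\begin{algorithmic}[1]
\For{$h\in L$}
  \For{$i=1,\dots,n$}
    \State $s^h_i\gets\min\bigl(\lfloor h/p_i\rfloor,\ m-\sum_{j<i}s^h_j\bigr)$
  \EndFor
\EndFor
\State \Return a vector $s^h$ with the largest $F(s^h)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The empty assignment guarantees $0$, so consider any other assignment. Let $x$ be its loads and let $h=\max_i p_ix_i\in L$. Since $x_i\le\lfloor h/p_i\rfloor$, the vector $x$ occupies at most $m$ of the places available under the ceiling $h$. Value each place of worker $i$ at $p_i$. The vector $s^h$ occupies the $m$ most valuable places, or all of them if there are fewer, and none of its contributions exceeds $h$. Hence
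\[
F(s^h)\ge\sum_i p_is^h_i-h\ge\sum_i p_ix_i-h=F(x).
\]
By Proposition~\ref{prop:load}, the given assignment guarantees at most $F(x)$, while a simple assignment with loads $s^h$ guarantees exactly $F(s^h)$. So the output is optimal. There are at most $nm$ ceilings, and with a running sum each takes time $O(n)$.
\end{proof}

This completes the proof of the theorem. Any tasks left over can be given to worker $1$ without lowering the guarantee. Algorithm 2 of~\cite{HV17} differs in that it first reserves $j$ tasks for a target $i$ and then fills the other workers under the ceiling $jp_i$. The same comparison proves that search optimal: take $i$ with $p_ix_i=h$, and $j=x_i$.

We did not need the fact that some optimal assignment uses an initial segment of the workers \cite[Proposition 6]{HV17}, but it follows by taking $x$ optimal above. If $h\ge p_1$, every worker has a place, so $s^h$ uses an initial segment. If $h<p_1$, then $x$ consists of zeros and, say, $r$ ones, because $2p_i\ge1>h$. In that case one task for each of the first $r$ workers guarantees $p_2+\dots+p_r\ge F(x)$.

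\subsection{Several attacked workers}\label{sec:several}

To handle a stronger attacker, it is enough to truncate the contributions at the ceiling.

\begin{prop}\label{prop:several}
Let all $u_t=1$, and let the attacker disable $\tau$ workers, where $1\le\tau<n$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main}(a) holds with $k-\tau$ in place of $k-1$ in the definitions of $V$ and $k^*$.
\item[(b)] An optimal deterministic assignment can be computed in time $O(n^2m\log n)$, even if each worker $i$ can take at most $c_i$ tasks.
\end{enumerate}
\end{prop}
\begin{proof}
Inequality~\eqref{eq:task} is unaffected, so Proposition~\ref{prop:load} holds with $F$ replaced by the sum $F_\tau$ of the $n-\tau$ smallest contributions. For every $h\ge0$,
\begin{equation}\label{eq:trunc}
F_\tau(x)\ge\sum_i\min(p_ix_i,h)-\tau h,
\end{equation}
as we see by bounding the $\tau$ largest terms of the sum by $h$ and the others by $p_ix_i$. Equality holds when $h$ is the $\tau$th largest contribution, which we denote by $h(x)$. If $h(x)=0$ then $F_\tau(x)=0$, so we need only compare with loads $x$ for which $h(x)>0$.

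(a) Inequality~\eqref{eq:cube} holds with $\tau$ in place of $1$, by the same vertex check. Take $h=h(x)$ and $z_i=\min(p_ix_i/h,1)$, and multiply by $h$, to obtain $F_\tau(x)\le V\sum_i x_i\le mV$. The stated policy guarantees $(k^*-\tau)m/H_{k^*}=mV$.

(b) For each $h\in L$, let $s^h$ maximize $\sum_i\min(p_is_i,h)$ over integer vectors with $0\le s_i\le c_i$ and $\sum_i s_i\le m$. By~\eqref{eq:trunc} and its equality case, $F_\tau(s^{h(x)})\ge F_\tau(x)$ for the loads $x$ of any feasible assignment with $h(x)>0$. So the best $s^h$ is optimal. To compute $s^h$, note that successive tasks of worker $i$ raise the sum by $p_i$ a total of $\lfloor h/p_i\rfloor$ times, then by a smaller remainder, and then by zero. Keep the first $c_i$ of these increments. As they are nonincreasing, it is optimal to take the $m$ largest positive increments over all workers, or all of them if there are fewer. They form at most $2n$ runs of equal values, which can be sorted in time $O(n\log n)$. The same time suffices to evaluate $F_\tau(s^h)$.
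\end{proof}

\section{Heterogeneous tasks}

We return to one attacked worker and allow arbitrary positive utilities. Put $U=\sum_t u_t$ and $u_{\max}=\max_t u_t$. We recover the randomized solution and the hardness result of \cite[Section 4]{HV17}, and then compare the two kinds of policy.

\subsection{Randomized strategy}

As in~\cite{HV17}, the defender is restricted here to simple policies.

\begin{prop}\label{prop:het}
The policy of Theorem~\ref{thm:main}(a) guarantees $UV$ and is optimal among simple policies.
\end{prop}
\begin{proof}
A simple policy has $\sum_i x_i\le U$, so by Propositions~\ref{prop:load} and~\ref{prop:cube} it guarantees at most $UV$. The stated policy has $k^*$ nonzero contributions, each equal to $U/H_{k^*}$, and so attains this bound.
\end{proof}

\subsection{Deterministic strategy}

We use the strong NP-completeness of \textsc{3-Partition}~\cite{GJ}. An instance consists of $3n$ integers that lie strictly between $B/4$ and $B/2$ and sum to $nB$. The question is whether they can be split into $n$ groups, each of sum $B$. We may assume $n\ge3$.

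\begin{prop}
With arbitrary utilities the deterministic problem is strongly NP-hard, whether or not assignments are required to be simple.
\end{prop}
\begin{proof}
Take the integers as utilities, and take $n$ workers of proficiency $1$. Average the defender's utility over the $n$ possible targets. A task with one worker yields $(1-1/n)u_t$, and these amounts sum over all tasks to $(n-1)B$. Compared with this amount, a shared task gains at most $u_t/n<B/6$, while an unassigned task loses $(1-1/n)u_t>B/6$. The budget forces at least as many unassigned tasks as shared ones. So a guarantee of at least $(n-1)B$ requires exactly one worker on each task. The guarantee is then $nB-\max_i x_i$, which reaches $(n-1)B$ exactly when every load is $B$.
\end{proof}

\subsection{The gain from randomization}

The experiments in~\cite{HV17} find that deterministic assignments do almost as well as randomized ones. Rounding the optimal loads gives a worst-case bound on the difference.

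\begin{prop}\label{prop:gap}
A simple assignment with guarantee greater than $UV-p_1u_{\max}$ can be computed in time $O(n+m)$.
\end{prop}
\begin{proof}
Let $h=U/H_{k^*}$, and give each worker $i\le k^*$ the quota $b_i=h/p_i$. Hand tasks to worker $1$ until its load is at least $b_1$, then to worker $2$, and so on. The quotas sum to $U$, so the last task goes to some worker $r\le k^*$. The resulting loads satisfy $x_i\ge b_i$ for $i<r$ and $x_i=0$ for $i>r$. Since loads and quotas have the same sum,
\[
\sum_i p_ix_i-k^*h=\sum_{i\le k^*}(p_i-p_r)(x_i-b_i)\ge0 .
\]
Also $x_i<b_i+u_{\max}$ for $i\le k^*$, so every contribution is less than $h+p_1u_{\max}$. Thus $F(x)>(k^*-1)h-p_1u_{\max}=UV-p_1u_{\max}$.
\end{proof}

For homogeneous tasks, Theorem~\ref{thm:main}(a) now shows that the optimal randomized and deterministic guarantees differ by less than $1$. No smaller constant works: for one task and $n$ workers of proficiency $1$, they are $1-1/n$ and $0$.

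\section{Discussion and Conclusions}

For homogeneous tasks, the two games of Hajaj and Vorobeychik are the real and integer versions of one maximization problem. The reduction is inequality~\eqref{eq:task}. Because it holds for every target at once, we never have to follow the attacker's reaction to a change of policy. The shape of the optimal randomized policy, with equal contributions from the best few workers, comes from the vertices of the cube and needs no separate proof.

The argument also shows what the hypotheses are for. In the proof of Theorem~\ref{thm:main}, the bound $p_i\ge1/2$ matters only in~\eqref{eq:task}. Equal utilities make the loads of an assignment integral and turn the budget into a bound on total load. With unequal utilities, sharing a valuable task can push the total load above $U$. This is why Proposition~\ref{prop:het}, like its counterpart in~\cite{HV17}, is confined to simple policies. We do not solve the unrestricted randomized problem for heterogeneous tasks.

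\end{document}
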